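# Submodular Maximization Under a Matroid Constraint: The Exact Worth of the Discriminant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization over a matroid when the curvature is at most $c$ and the **discriminant** of the greedy algorithm is at least $d>1$. Rajaraman and Vaze proved the greedy guarantee $\min\{1,1/(c+1/d)\}$. We determine the exact worst-case ratio of the greedy algorithm for all $c$ and $d$. For every $0<c<1$ it is strictly larger than their bound on an interval of values of $d$. We also determine the best ratio attainable with polynomially many value queries. For $c<1$ it is $1-\epsilon$ for every $\epsilon>0$, compared with the $1-c/e$ that curvature alone allows. The scheme uses $n^{\log_d(1/\epsilon)+O(1)}$ queries, and this exponent is optimal up to an additive constant whenever greedy is not already exact. For $c=1$ the optimal ratio is $\max\{e/(e+1),\,d/(d+1)\}$.

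## 1 Introduction

The greedy algorithm is a $1/2$-approximation for maximizing a monotone submodular function over a matroid (Fisher et al. (1978)). The best ratio possible with polynomially many value queries is $1-1/e$ (Nemhauser and Wolsey (1978); Calinescu et al. (2011)). It can be approached deterministically (Buchbinder and Feldman (2024)).

Better ratios require information about the instance. For functions of curvature $c$, Conforti and Cornuéjols (1984) showed that greedy achieves $1/(1+c)$. Sviridenko et al. (2017) obtained $1-c/e-\epsilon$ with a different algorithm, and proved that $1-c/e$ cannot be beaten with polynomially many queries. Other instance-dependent analyses use variants of curvature (Liu et al. (2017); Chen and Kuhnle (2026)), perturbation stability (Chatziafratis et al. (2017)), sharpness (Torrico et al. (2020)), or computable upper bounds on the optimum (Balkanski et al. (2021)).

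The closest work to ours is that of Rajaraman and Vaze (2018). They introduced the discriminant, the factor by which the greedy choice beats the runner-up. If this factor is always at least $d$, they showed that greedy achieves
$$\min\left\{1,\frac{1}{c+1/d}\right\}.\tag{1}$$
To our knowledge, the larger of (1) and $1-c/e$ is the best guarantee known in terms of $c$ and $d$.

Our first question is whether (1) is the true ratio of the greedy algorithm. Lemma 10 of Rajaraman and Vaze (2018) states that (1) is tight. However, the example given there contains ties, so its minimum discriminant is $1$. What it matches is an intermediate inequality whose parameters depend on the optimal solution. We show that (1) is not tight in general. For $c+1/d>1$ the exact ratio is
$$\frac{1+\lambda}{c+1/d+\lambda},$$
where $\lambda=\lambda(c,d)\ge0$ is given by an explicit linear program. We also give a closed-form test for $\lambda>0$.

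Our second question is how much any efficient algorithm can gain from the same hypothesis. The table summarizes both answers for fixed $d>1$. Ratios for algorithms other than greedy are up to an arbitrarily small loss.

| Regime | Best earlier guarantee | Exact greedy ratio | Optimal ratio, polynomially many queries |
|---|---|---|---|
| $c\le 1-1/d$ | $1$ | $1$ | $1$ |
| $1-1/d<c<1$ | $\max\{\frac1{c+1/d},1-\frac ce\}$ | $\frac{1+\lambda}{c+1/d+\lambda}$ | $1$ (approximation scheme) |
| $c=1$ | $\max\{\frac d{d+1},1-\frac1e\}$ | $\frac d{d+1}$ | $\max\{\frac d{d+1},\frac e{e+1}\}$ |

For example, at $d=1.1$ and $c=0.99$ the guarantee rises from about $0.636$ to $1-\epsilon$. At $d=1.1$ and $c=1$ it rises from about $0.632$ to about $0.731$, which is optimal.

All of these results rest on one observation. The next greedy choice is itself a competitor in the current iteration, so a discriminant above $1$ forces the greedy increments to decay geometrically. We combine this with established tools: the exchange argument of Conforti and Cornuéjols (1984), partial enumeration (Sahni (1975); Sviridenko (2004)), and hidden-set lower bounds (Nemhauser and Wolsey (1978); Vondrák (2013)). We do not treat the separate discriminant that Rajaraman and Vaze define for welfare maximization.

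## 2 Monotone Submodular Maximization over a Matroid

Let $(N,\mathcal M)$ be a matroid of rank $K$ with $|N|=n$. Let $Z:2^N\to\mathbb R$ be monotone and submodular with $Z(\emptyset)=0$. Write $\rho_x(S)=Z(S\cup\{x\})-Z(S)$ and $S_\bot=\{x\notin S:S\cup\{x\}\in\mathcal M\}$.

**Problem 1.** Given a value oracle for $Z$ and an independence oracle for $\mathcal M$, maximize $Z(S)$ over $S\in\mathcal M$.

Throughout, $\Omega$ denotes an optimal base, and we assume $Z(\Omega)>0$.

**Definition 1.** (Curvature) $Z$ has curvature at most $c\in[0,1]$ if $\rho_x(S)\ge(1-c)Z(\{x\})$ whenever $x\notin S$.

> **Algorithm 1: GREEDY**
> 1. Set $G^0=\emptyset$.
> 2. For $i=1,\dots,K$, choose $g_i\in G^{i-1}_\bot$ maximizing $\rho_{g_i}(G^{i-1})$, with ties broken by a fixed rule. Set $\rho_i=\rho_{g_i}(G^{i-1})$ and $G^i=G^{i-1}\cup\{g_i\}$.
> 3. Return $G=G^K$.

**Definition 2.** (Discriminant; Rajaraman and Vaze (2018)) Let $i_0$ be the least $i\le K+1$ with $|G^{i-1}_\bot|=K-i+1$. For $i<i_0$, let
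$$d_i=\frac{\rho_i}{\max\{\rho_x(G^{i-1}):x\in G^{i-1}_\bot\setminus\{g_i\}\}},$$
with $d_i=\infty$ if the denominator vanishes. Let $d_{\min}=\min_{i<i_0}d_i$.

From iteration $i_0$ onward greedy has no real choice, and we call $C=\{g_i:i\ge i_0\}$ the set of *forced* elements. Let $\mathcal C(c,d)$ be the class of instances with curvature at most $c$ and $d_{\min}\ge d$.

**Theorem 3** (Rajaraman and Vaze (2018), Theorem 9). *On $\mathcal C(c,d)$, $Z(G)/Z(\Omega)\ge\min\{1,1/(c+1/d)\}$.*

From now on $1<d<\infty$, and we write
$$q=1/d,\qquad \kappa=1-c,\qquad \delta=q-\kappa=c+1/d-1 .$$
If $\delta\le 0$, greedy is optimal by Theorem 3. We therefore assume $\delta>0$.

**Definition 4.** Let $\mathcal A$ be the set of nonnegative sequences $a=(a_1,a_2,\dots)$ with $a_{j+1}\le qa_j$ for all $j$ and $\sum_ja_j=1$. For $c<1$ define
$$\Phi_s(a)=\sum_{j\ge s}\Big[(c+q)a_j-q\min\{a_s,\,a_j/\kappa\}\Big],\qquad 
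\theta=\inf_{a\in\mathcal A}\ \sup_{s\ge1}\Phi_s(a),\qquad \lambda=\frac{\kappa\theta}{c}.$$
For $c=1$ define $\lambda=0$.

Since $\Phi_s(a)\to0$ as $s\to\infty$, we have $\lambda\ge0$. Our first main result is the following.

**Theorem 5.** *On every instance of $\mathcal C(c,d)$ with $c+1/d>1$, GREEDY satisfies*
$$\frac{Z(G)}{Z(\Omega)}\ \ge\ \frac{1+\lambda}{c+1/d+\lambda}.$$

**Lemma 6.** *For every such $c$ and $d$, the bound of Theorem 5 is the infimum of $Z(G)/Z(\Omega)$ over $\mathcal C(c,d)$. This holds already for weighted coverage functions on partition matroids.*

**Discussion:** Theorem 5 is never weaker than Theorem 3, and it is strictly stronger exactly when $\lambda>0$. By Lemma 6, no better bound for greedy can be stated in terms of $c$ and $d$.

Complete proofs are in the Appendix. The idea behind Theorem 5 is as follows.

**Proof Sketch:** Theorem 3 is attained only if the optimal solution recovers a full $c$ fraction of the value of the greedy elements that it omits. The later elements of $\Omega\setminus G$ must do this work, but curvature and geometric decay make them small. The quantity $\Phi_s$ measures how far they fall short from iteration $s$ onward. Elements of $G\cap\Omega$ can make up the shortfall, but they also add to $Z(G)$. This contribution is the term $\lambda$. $\square$

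### 2.1 Discussion on the value of $\lambda$

Let $c<1$ and put $\beta=c\delta/\kappa$. The $j$-th summand of $\Phi_s(a)$ equals
$$\max\{(c+q)a_j-qa_s,\ -\beta a_j\}.\tag{2}$$
Let $\theta_m$ be the infimum in Definition 4 over sequences supported on the first $m$ coordinates. By (2), $\theta_m$ is the value of a linear program with $O(m^2)$ variables.

**Proposition 7.** *Let $1-1/d<c<1$.*

*(a) $\theta\le\theta_m\le(\theta+\beta q^m)/(1-q^m)$.*

*(b) Let $k=\lfloor\log_d(1/\kappa)\rfloor\ge1$. Then $\lambda>0$ if and only if*
$$cd>\max\Big\{k\big(1-\kappa^{1/k}\big),\ \ k(1-q)-q+q^{k+1}/\kappa\Big\}.$$
*In particular, $\lambda>0$ on the nonempty interval $\frac1c\ln\frac1{1-c}\le d<\frac1{1-c}$.*

*(c) If $q^2\le\kappa$, $q\le2\kappa$ and $\delta(1+\delta)\le c^2$, then $\lambda=\kappa\big(1-\frac{q}{1-\delta}\big)$.*

For each fixed $c$, the conditions in (c) hold once $\delta$ is small enough. They also hold at $c=1/2$, $d=3/2$, where $\lambda=1/10$. There the exact greedy ratio is $33/38$, while Theorem 3 gives $6/7$.

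## 3 An Approximation Scheme for Curvature Below One

Geometric decay also allows a much larger improvement if we continue after greedy stops. Apart from the forced elements, only a few elements of $\Omega$ matter, and they can be enumerated.

> **Algorithm 2: GREEDY-E$(t)$**
> 1. Run GREEDY to obtain $G$ and $C$.
> 2. Let $\mathcal B=\{C\cup H\in\mathcal M: H\subseteq N\setminus C,\ |H|\le t\}$.
> 3. Return the set of largest value in $\mathcal B\cup\{G\}$.

**Theorem 8.** *Let $c<1$ and $t\ge1$. On $\mathcal C(c,d)$, GREEDY-E$(t)$ makes $O(nK+n^t)$ queries and returns a set $S$ with*
$$\frac{Z(S)}{Z(\Omega)}\ \ge\ 1-\frac{d^{-t}}{1-c}.$$
*In particular, $t=\lceil\log_d\frac1{(1-c)\epsilon}\rceil$ gives a deterministic $(1-\epsilon)$-approximation.*

**Lemma 9.** *Let $1-1/d<c<1$, $t\ge1$ and $0<\epsilon\le\delta(d-1)d^{-t}/4$. Suppose a randomized algorithm returns a $(1-\epsilon)$-approximation with probability at least $1/2$ on every instance of $\mathcal C(c,d)$. Then, for all large $n$, it makes at least $\frac12\lfloor n/(2t)\rfloor^t-1$ value queries in the worst case.*

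**Discussion:** For $1-1/d<c<1$, the optimal exponent of $n$ is therefore $\log_d(1/\epsilon)\pm O_{c,d}(1)$. In particular, there is no scheme using $F(\epsilon)\,n^{O(1)}$ queries, for any function $F$.

## 4 The Optimal Ratio for Unrestricted Curvature

When $c=1$, the late elements of $\Omega$ may be valuable even though their increments over $G$ are tiny. We handle them with the following known result.

**Theorem 10** (Buchbinder and Feldman (2024), Theorem 1.2). *For every $\epsilon>0$, Problem 1 has a deterministic $(1-1/e-\epsilon)$-approximation algorithm making $\tilde O_\epsilon(nK)$ queries.*

> **Algorithm 3: GREEDY-EC$(\epsilon)$**
> 1. Set $t=\lceil\log_d(1/\epsilon)\rceil$, and compute $G$ and $\mathcal B$ as in Algorithm 2.
> 2. For each $B\in\mathcal B$, apply Theorem 10 to the function $T\mapsto Z(B\cup T)-Z(B)$ on the contracted matroid $\mathcal M/B$. Call the output $T_B$.
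> 3. Return the best of $G$ and the sets $B\cup T_B$.

**Theorem 11.** *Let $0<\epsilon<1$. On $\mathcal C(1,d)$, GREEDY-EC$(\epsilon)$ makes $\tilde O_\epsilon(n^{t+1}K)$ queries and returns a set $S$ with*
$$\frac{Z(S)}{Z(\Omega)}\ \ge\ \max\left\{\frac d{d+1},\ \frac e{e+1}-2\epsilon\right\}.$$

**Lemma 12.** *For all $d>1$ and $\epsilon>0$ there is $\gamma>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $2^{\gamma n}$ value queries has expected ratio at most $\max\{\frac d{d+1},\frac e{e+1}\}+\epsilon$ on some $n$-element instance of $\mathcal C(1,d)$.*

**Discussion:** For $c=1$, the optimal ratio jumps from $1-1/e$ at $d=1$ to $e/(e+1)$ for every fixed $d>1$, and it stays there until $d=e$. For $d\ge e$, greedy itself is optimal among algorithms making polynomially many queries.

**Remark 13.** The constant $e/(e+1)$ comes from a simple trade-off. Suppose the enumerated part of $\Omega$ carries a fraction $x$ of the optimum. Up to small errors, greedy loses at most $x$, while completing that part loses at most $(1-x)/e$. The smaller of these two losses is at most $1/(e+1)$.

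## 5 Appendix

### 5.1 Intermediate Lemmas

**Lemma 14** (Conforti and Cornuéjols (1984), Lemma 2.2). *The base $\Omega$ can be ordered as $(\omega_1,\dots,\omega_K)$ so that $\omega_i\in G^{i-1}_\bot$ for every $i$, and $\omega_i=g_i$ whenever $g_i\in\Omega$.*

We fix this ordering. Note that $G^j_\bot\subseteq G^i_\bot$ for $j\ge i$. Define
$$\tau_t=\sum_{t<i<i_0}\rho_i .$$

**Lemma 15.** *On $\mathcal C(c,d)$ the following hold.*

*(a) If $i<i_0$ and $j>i$, then $\rho_j\le q\rho_i$.*

*(b) If $i\ge i_0$, then $\omega_i=g_i$.*

*(c) $\tau_t\le d^{-t}Z(G)$.*

*Proof.* (a) We have $g_j\in G^{i-1}_\bot\setminus\{g_i\}$, so $\rho_j\le\rho_{g_j}(G^{i-1})\le q\rho_i$.

(b) The set $G^{i_0-1}_\bot$ contains $C$ and has the same size, so it equals $C$. For $i\ge i_0$ this gives $\omega_i\in C\subseteq G$, and Lemma 14 gives $\omega_i=g_i$.

(c) By (a), $\rho_i\le q^t\rho_{i-t}$ for $t<i<i_0$. Sum over $i$. $\square$

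**Lemma 16.** *The set $B^*=C\cup\{\omega_i:i\le t,\ i<i_0\}$ is contained in $\Omega$ and belongs to $\mathcal B$. Moreover,*
$$Z(\Omega)\le Z(B^*)+Z(G)+\tau_t,\tag{3}$$
*and, if $c<1$,*
$$Z(\Omega)\le Z(B^*)+\tau_t/\kappa.\tag{4}$$

*Proof.* The first claim follows from Lemma 15(b), which also gives $\Omega\setminus B^*=\{\omega_i:t<i<i_0\}$. The greedy rule gives $\rho_{\omega_i}(G^{i-1})\le\rho_i$. By monotonicity and submodularity,
$$Z(\Omega)\le Z(G\cup B^*)+\sum_{t<i<i_0}\rho_{\omega_i}(G^{i-1})\le Z(G)+Z(B^*)+\tau_t .$$
If $c<1$, curvature gives $Z(\{\omega_i\})\le\rho_{\omega_i}(G^{i-1})/\kappa\le\rho_i/\kappa$. Then (4) follows by subadditivity. $\square$

### 5.2 Proof of Theorem 5

For $c=1$ the statement is Theorem 3, so let $c<1$. Put
$$I=\{i:g_i\notin\Omega\},\qquad A=\sum_{i\in I}\rho_i,\qquad W=Z(G)-A,\qquad E=Z(\Omega)-Z(G).$$
By Lemma 15(b), every $i\in I$ satisfies $i<i_0$. Also $\omega_i\notin G$ for $i\in I$.

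Fix $s\in I\cup\{K+1\}$. Curvature and submodularity give
$$Z(\Omega)+\kappa\sum_{i\in I,\,i<s}\rho_i\ \le\ Z(\Omega\cup G^{s-1})\ \le\ \sum_{i<s}\rho_i+\sum_{\omega\in\Omega\setminus G^{s-1}}\rho_\omega(G^{s-1}).\tag{5}$$
The elements $\omega_j\in\Omega\setminus G^{s-1}$ are of three kinds.

1. If $j\in I$ and $j<s$, then $\rho_{\omega_j}(G^{s-1})\le\rho_{\omega_j}(G^{j-1})\le q\rho_j$.
2. If $j\in I$ and $j\ge s$, then $\omega_j\in G^{s-1}_\bot\setminus\{g_s\}$, so $\rho_{\omega_j}(G^{s-1})\le q\rho_s$. Curvature also gives $\rho_{\omega_j}(G^{s-1})\le Z(\{\omega_j\})\le\rho_{\omega_j}(G^{j-1})/\kappa\le q\rho_j/\kappa$.
3. If $j\notin I$ and $j\ge s$, then $\omega_j=g_j$ and $\rho_{\omega_j}(G^{s-1})\le Z(\{g_j\})\le\rho_j/\kappa$.

For $s=K+1$ only the first kind occurs, and (5) gives
$$E\le\delta A.\tag{6}$$
If $A=0$ we are done, so assume $A>0$. For $s\in I$, substitute the three bounds into (5) and use $c+q=1+\delta$:
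$$E\le\delta A-\sum_{j\in I,\,j\ge s}\Big[(c+q)\rho_j-q\min\{\rho_s,\rho_j/\kappa\}\Big]+\frac c\kappa W.\tag{7}$$

Let $a$ be the sequence $(\rho_i/A)_{i\in I}$, padded with zeros. By Lemma 15(a), $a\in\mathcal A$. As $s$ ranges over $I$, the sum in (7) ranges over $A\Phi_1(a),\dots,A\Phi_{|I|}(a)$. At the last positive coordinate $j$ we have $\Phi_j(a)=ca_j>0$, and all later values are zero. Hence for some $s\in I$ the sum is at least $\theta A$, which gives
$$E\le\delta A+\frac c\kappa(W-\lambda A).\tag{8}$$

Let $\mu=\delta/(1+\lambda)$, so that $0\le\mu\le\delta\le c\le c/\kappa$. Use (6) if $W\ge\lambda A$, and (8) otherwise. In both cases
$$E\le\delta A+\mu(W-\lambda A)=\mu(A+W)=\mu Z(G).$$
Therefore $Z(\Omega)/Z(G)\le1+\mu=(c+q+\lambda)/(1+\lambda)$. $\square$

### 5.3 Proof of Proposition 7

The formula for $\Phi_s$ extends to unnormalized sequences and is positively homogeneous. By (2), it is convex and continuous in the $\ell^1$ norm.

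**(a)** The first inequality is immediate. For the second, take $a\in\mathcal A$ and set every coordinate after the $m$-th to zero. The deleted mass is at most $q^m$. By (2), $\Phi_s$ increases by at most $\beta q^m$ for $s\le m$, and it becomes zero for $s>m$. Rescale the sequence and take the infimum over $a$.

**(b)** For $0<r\le q$, the geometric sequence $a_j=(1-r)r^{j-1}$ lies in $\mathcal A$ and satisfies
$$\Phi_s(a)=q\,r^{s-1}\big(1+cd-\psi(r)\big),\qquad\text{where }\ \psi(r)=(1-r)\sum_{j\ge0}\min\{1,r^j/\kappa\}.$$
So $\theta=0$ if $\psi(r)\ge1+cd$ for some $r\in(0,q]$.

Conversely, suppose $\theta=0$. The set $\mathcal A$ is compact in $\ell^1$, since it is closed and $a_j\le q^{j-1}$. The function $\sup_s\Phi_s$ is lower semicontinuous, so it attains its infimum. Hence
$$\mathcal A_0=\{a\in\mathcal A:\Phi_s(a)\le0\text{ for all }s\}$$
is nonempty, compact and convex. Every $a\in\mathcal A_0$ has $a_1<1$, because otherwise $\Phi_1(a)=c>0$. The normalized shift $a\mapsto(a_2,a_3,\dots)/(1-a_1)$ therefore maps $\mathcal A_0$ continuously into itself. By Schauder's theorem it has a fixed point. A fixed point is a geometric sequence with ratio $r\in(0,q]$, and for this $r$ we have $\psi(r)\ge1+cd$.

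It remains to maximize $\psi$ on $(0,q]$. On $(0,\kappa]$, $\psi(r)=1-r+r/\kappa$ is increasing. For $\ell\ge1$ and $\kappa^{1/\ell}\le r\le\kappa^{1/(\ell+1)}$,
$$\psi(r)=(\ell+1)(1-r)+r^{\ell+1}/\kappa,$$
which is convex. The breakpoint values $\psi(\kappa^{1/\ell})=1+\ell(1-\kappa^{1/\ell})$ increase strictly to $1+\ln(1/\kappa)$.

Since $\kappa^{1/k}\le q<\kappa^{1/(k+1)}$, the maximum is $\max\{\psi(\kappa^{1/k}),\psi(q)\}$. This gives the stated test. The maximum is less than $1+\ln(1/\kappa)$, which gives the stated interval. That interval is nonempty because $\ln(1/\kappa)<c/\kappa$.

**(c)** Let $\theta^*=c(1-q-\delta)/(1-\delta)$. This is positive, because $1-q-\delta=1-2q+\kappa\ge(1-q)^2$. We show that $\theta=\theta^*$.

For the upper bound, take $b=(1,\kappa,\kappa q,\kappa q^2,\dots)$, whose sum is $(1-\delta)/(1-q)$. Using (2) and $q^2\le\kappa<q$,
$$\Phi_1(b)=c-\frac{\beta\kappa}{1-q}=\theta^*\sum_jb_j,\qquad 
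\Phi_2(b)=\kappa\Big(c+q\delta-\frac{\beta q^2}{1-q}\Big),$$
and $\Phi_s(b)=q^{s-2}\Phi_2(b)$ for $s\ge2$. We have $\Phi_1(b)>0$ and $\Phi_1(b)-\Phi_2(b)=c^2-\delta(1+\delta)\ge0$. So $\Phi_1(b)$ is the supremum, and $\theta\le\theta^*$.

For the lower bound, scale any $a\in\mathcal A$ so that $a_1=1$, and put $y=a_2$. Then $\sum_{j\ge3}a_j\le qy/(1-q)$. By (2),
$$\Phi_1(a)-\theta^*\sum_ja_j\ \ge\ F(y):=c-\theta^*+\max\{(c+q)y-q,\,-\beta y\}-\theta^*y-(\beta+\theta^*)\frac{qy}{1-q}.$$
The function $F$ is piecewise linear with a single breakpoint at $\kappa$. It has $F(\kappa)=0$ and $F(0)=cq/(1-\delta)>0$. Its slope is $-F(0)/\kappa$ to the left of $\kappa$, and it increases by $c+q+\beta=q/\kappa$ at $\kappa$. The condition $q\le2\kappa$ is equivalent to $c\le1-\delta$, so $F(0)\le q$ and the right slope is nonnegative. Hence $F\ge0$ and $\theta\ge\theta^*$. $\square$

### 5.4 Proof of Theorem 8

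By (4) and Lemma 15(c),
$$Z(S)\ge Z(B^*)\ge Z(\Omega)-d^{-t}Z(G)/\kappa\ge\big(1-d^{-t}/\kappa\big)Z(\Omega).$$
GREEDY makes $O(nK)$ queries, and there are $O(n^t)$ candidates for $H$. $\square$

### 5.5 Proof of Theorem 11

The bound $d/(d+1)$ follows from $Z(S)\ge Z(G)$ and Theorem 3. For the other bound, note that $\Omega\setminus B^*$ is independent in $\mathcal M/B^*$. Theorem 10 therefore gives
$$Z(\Omega)-Z(B^*\cup T_{B^*})\le(1/e+\epsilon)\big(Z(\Omega)-Z(B^*)\big).$$
By (3) and Lemma 15(c), $Z(\Omega)-Z(B^*)\le(1+\epsilon)Z(G)$. The output $S$ is at least as good as both $G$ and $B^*\cup T_{B^*}$, so
$$Z(\Omega)\le\big(1+(1/e+\epsilon)(1+\epsilon)\big)Z(S)\le(1+1/e+3\epsilon)Z(S).$$
Finally, $1/(1+1/e+3\epsilon)\ge e/(e+1)-2\epsilon$. The query bound follows from $|\mathcal B|=O(n^t)$. $\square$

### 5.6 Proof of Lemma 6: Tight examples for Theorem 5

In this and the following subsections, a set is independent if it contains at most one element of each specified part.

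**The case $c=1$.** Take the parts $\{g,o\},\{z_1\},\dots,\{z_L\}$ with $L\ge d$. Let $g$ cover $L$ points of weight $1/L$, and let $z_\ell$ cover the $\ell$-th of them. Let $o$ cover one further point of weight $q$. Then $i_0=2$, $d_1=d$, $Z(G)=1$ and $Z(\Omega)=1+q$.

**The case $c<1$.** Take a finitely supported $a\in\mathcal A$ with positive entries $a_1,\dots,a_m$. Put $D=\max_s\Phi_s(a)$. For $i\le j\le m$ let
$$b_{ij}=q\min\{a_i,a_j/\kappa\}-qa_j\ge0 .$$
Then $b_{ij}$ is nonincreasing in $i$, $b_{jj}=0$, and $\Phi_s(a)=\sum_{j=s}^m(ca_j-b_{sj})$. In particular, $0<D\le c$.

We claim that there are numbers $x_{ij}\ge0$, for $i<j\le m$, with
$$\sum_{j>i}x_{ij}\le ca_i\quad\text{for all }i,\qquad \sum_{s\le i<j}x_{ij}\le b_{sj}\quad\text{for all }s<j,\qquad \sum_{i<j}x_{ij}=c-D.\tag{9}$$

To find them, build a network. The source has an arc of capacity $ca_i$ to a node $v_i$, for each $i\le m$. For $i<j$ there is an arc $v_i\to w_{ij}$ of infinite capacity, and an arc $w_{ij}\to w_{i-1,j}$ of capacity $b_{ij}$. Here each $w_{0j}$ denotes the sink.

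Consider a finite cut. If no $v_i$ is on the source side, its capacity is at least $c$. Otherwise let $s$ be the least index with $v_s$ on the source side. For each $j>s$, the path from $w_{sj}$ to the sink is cut at an arc of capacity at least $b_{sj}$. The cut therefore has capacity at least
$$c\sum_{i<s}a_i+\sum_{j>s}b_{sj}=c-\Phi_s(a)\ge c-D .$$
By the max-flow min-cut theorem there is a flow of value $c-D$. Its values on the arcs $v_i\to w_{ij}$ satisfy (9).

Put $r_i=ca_i-\sum_{j>i}x_{ij}$, so that $\sum_ir_i=D$. Take the parts $\{g_i,o_i\}$ for $i\le m$ and $\{z_\ell\}$ for $\ell\le L$, where $L\ge D/(cqa_m)$. Let $Z$ be the coverage function with the following points.

| Point covered by | Weight |
|---|---|
| $g_i$ only | $\kappa a_i$ |
| $o_j$ only | $qa_j$ |
| $z_\ell$ only | $\kappa D/(cL)$ |
| $g_i$ and $o_j$, for $i<j$ | $x_{ij}$ |
| $g_i$ and $z_\ell$ | $r_i/L$ |

The singleton values are $Z(\{g_i\})=a_i$, $Z(\{z_\ell\})=D/(cL)$ and $Z(\{o_j\})\le qa_j+b_{1j}\le qa_j/\kappa$. Each element thus covers at least a $\kappa$ fraction of its weight privately, and the curvature is at most $c$.

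Suppose greedy has chosen $g_1,\dots,g_{s-1}$, where $s\le m$. Then $g_s$ has increment $a_s$, and every other eligible element has increment at most $qa_s$:

- $g_j$ with $j>s$ has increment $a_j\le qa_s$.
- $o_j$ with $j\ge s$ has increment at most $qa_j+b_{sj}\le qa_s$, by (9).
- $z_\ell$ has increment at most $D/(cL)\le qa_m$.

So greedy chooses $g_1,\dots,g_m$, and then the $z_\ell$, which are forced. The instance belongs to $\mathcal C(c,d)$.

We have $Z(G)=1+\kappa D/c$. The base consisting of all $o_j$ and all $z_\ell$ has value $q+c+\kappa D/c$. By Proposition 7(a), $D$ can be taken arbitrarily close to $\theta$. This proves the lemma. $\square$

### 5.7 Proof of Lemma 9: Tightness of the exponent in Theorem 8

Put $a_i=q^{i-1}$ for $i\le t$, $A=\sum_{i\le t}a_i$, $\sigma=\delta a_t$ and $M=\lfloor n/(2t)\rfloor$. Take the parts $\{g_i\}\cup X_i$ for $i\le t$, with $|X_i|=M$. The remaining $L=n-t(M+1)$ elements form a set $Y$, and each is a part by itself. For large $n$ we have $L\ge Ad^t$.

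Let $X=\bigcup_iX_i$, and let $P$ contain one element of each $X_i$. For $T\subseteq X$ define
$$h_P(T)=\min\{|T|,t\}-\tfrac12\cdot\mathbf 1\big[\,|T|=t,\ T\ne P\,\big].$$
The increment from adding an element to $T$ is $1$ if $|T|\le t-2$. It lies in $\{\frac12,1\}$ if $|T|=t-1$, lies in $\{0,\frac12\}$ if $|T|=t$, and is $0$ if $|T|>t$. So $h_P$ is monotone and submodular.

With $a(S)=\sum_{i:g_i\in S}a_i$ and $y(S)=|S\cap Y|/L$, define
$$Z_P(S)=\big(1-c\,y(S)\big)a(S)+A\,y(S)+\kappa\sum_{i\le t}a_i|S\cap X_i|+\sigma h_P(S\cap X).$$
All increments are nonincreasing in $S$, and they lie in the following ranges:

- $[\kappa a_i,\,a_i]$ for $g_i$;
- $[\kappa a_i,\,\kappa a_i+\sigma]\subseteq[\kappa a_i,\,qa_i]$ for an element of $X_i$;
- $[\kappa A/L,\,A/L]$ for an element of $Y$, where $A/L\le qa_t$.

Thus $Z_P$ is monotone and submodular with curvature at most $c$. Greedy chooses $g_1,\dots,g_t$ with increments $a_1,\dots,a_t$, each with discriminant at least $d$. The elements of $Y$ are then forced. So the instance is in $\mathcal C(c,d)$.

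The first three terms of $Z_P$ form a monotone function that equals $(1+\kappa)A$ on every base. Hence $P\cup Y$ is optimal, with value
$$(1+\kappa)A+\sigma t\le(1+q)A<2/(1-q).$$
Any independent $S$ with $S\cap X\ne P$ falls short of this by at least $\sigma/2$. Its relative loss therefore exceeds $\sigma(1-q)/4=\delta(d-1)d^{-t}/4\ge\epsilon$. A successful algorithm must output a set $S$ with $S\cap X=P$.

Let $Z_0$ be defined like $Z_P$, but with the $\frac12$ subtracted on every set of size $t$. Then $Z_P(S)=Z_0(S)$ unless $S\cap X=P$. Fix the random bits of an algorithm that makes at most $Q$ queries, and answer its queries with $Z_0$. At most $Q+1$ choices of $P$ equal $S\cap X$ for a queried or output set $S$. For every other $P$, the run on $Z_P$ is identical and fails.

For uniformly random $P$, the success probability is thus at most $(Q+1)/M^t$. It follows that $Q\ge M^t/2-1$. $\square$

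### 5.8 Proof of Lemma 12: Tightness of Theorem 11

Let $b=\min\{1/d,1/e\}$, so that $1/(1+b)=\max\{\frac d{d+1},\frac e{e+1}\}$. Fix $0<\eta<1/(2d)$ and an integer $M\ge(2/\eta)^{1/\eta}$, and let $k\ge2d$ be an integer. Take the parts $\{g,o\},X_1,\dots,X_k$ with $|X_i|=M$, so that $n=kM+2$. Let $X=\bigcup_iX_i$, and let $P$ contain one uniformly and independently chosen element of each $X_i$.

**The hidden function.** On $[0,1]$ let
$$u(x)=\begin{cases}e^{-x},&x\le\eta,\\ e^{-\eta}(1+\eta-x),&x\ge\eta.\end{cases}$$
The function $u$ is positive, decreasing and convex, with $|u'|\le1$ and $u(x)\le e^{-x}$. For $T\subseteq X$ define
$$h_P(T)=\min\Big\{1-\eta,\ 1-u\Big(\frac{|T\cap P|}k\Big)e^{-|T\setminus P|/k}\Big\},\qquad 
h_0(T)=\min\big\{1-\eta,\ 1-e^{-|T|/k}\big\}.$$
Write $x=|T\cap P|/k$ and $y=|T\setminus P|/k$. Before truncation at $1-\eta$, the increments of $h_P$ are $(u(x)-u(x+1/k))e^{-y}$ and $u(x)e^{-y}(1-e^{-1/k})$. Both lie in $[0,1/k]$ and are nonincreasing in $x$ and $y$. Truncation preserves monotonicity and submodularity, so $h_P$ has both properties. Also $h_P(P)=1-\eta$.

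For every fixed $T\subseteq X$,
$$\Pr\big[h_P(T)\ne h_0(T)\big]\le2^{-k}.\tag{10}$$
Indeed, if $|T|\ge k\ln(1/\eta)$, both functions equal $1-\eta$. Otherwise they can differ only when $|T\cap P|>\eta k$. In this case $T$ has at most $\eta^{-k}$ subsets, and each subset with more than $\eta k$ elements lies in $P$ with probability at most $M^{-\eta k}$. The union bound gives $\eta^{-k}M^{-\eta k}\le2^{-k}$.

**The instance.** Number the elements of $X$ as $x_1,x_2,\dots$, independently of $P$. Let $w$ be the additive function with $w(x_j)=\eta(d-1)d^{-j}$, so that $w(X)\le\eta$. Define
$$Z_P(S)=b\cdot\mathbf 1[o\in S]+w(S\cap X)+\begin{cases}1,&g\in S,\\ h_P(S\cap X),&g\notin S.\end{cases}$$
Since $h_P\le1$, the function $Z_P$ is monotone and submodular.

In the first iteration $g$ has increment $1$. Every other increment is at most $\max\{b,\,1/k+\eta\}\le1/d$. After $g$ is chosen, the eligible elements have increments given by $w$, and any two of these differ by a factor of at least $d$. So the instance is in $\mathcal C(1,d)$. Its optimum is at least $Z_P(P\cup\{o\})\ge1+b-\eta$.

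**The lower bound.** Define $Z_0$ in the same way, with $h_0$ in place of $h_P$. Every independent set $S$ has $Z_0(S)\le1+\eta$. This is clear if $g\in S$, since then $o\notin S$. If $g\notin S$, then $|S\cap X|\le k$ gives $Z_0(S)\le b+\eta+1-1/e\le1+\eta$.

Fix the random bits of an algorithm that makes at most $Q$ queries, and answer its queries with $Z_0$. By (10), with probability at least $1-(Q+1)2^{-k}$ over $P$, the functions $Z_P$ and $Z_0$ agree on all queried sets and on the output. In that event the run on $Z_P$ is identical and yields value at most $1+\eta$. Averaging over the random bits, there is a choice of $P$ for which the expected ratio is at most
$$\frac{1+\eta}{1+b-\eta}+(Q+1)2^{-k}.$$
Take $\gamma=1/(4M)$, so that $Q\le2^{\gamma n}\le2^{k/2}$. For $\eta$ small enough and all large $k$, this bound is at most $1/(1+b)+\epsilon$. $\square$

## References

- E. Balkanski, S. Qian and Y. Singer (2021). Instance specific approximations for submodular maximization. arXiv:2102.11911.
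- N. Buchbinder and M. Feldman (2024). Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. arXiv:2408.03583.
- G. Calinescu, C. Chekuri, M. Pál and J. Vondrák (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40.
- V. Chatziafratis, T. Roughgarden and J. Vondrák (2017). Stability and recovery for independence systems. arXiv:1705.00127.
- Y. Chen and A. Kuhnle (2026). Curvature beyond positivity: greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.
- M. Conforti and G. Cornuéjols (1984). Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Appl. Math.* 7.
- M. L. Fisher, G. L. Nemhauser and L. A. Wolsey (1978). An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study* 8.
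- Y. Liu, E. K. P. Chong and A. Pezeshki (2017). Improved bounds for the greedy strategy in optimization problems with curvature. arXiv:1705.04195.
- G. L. Nemhauser and L. A. Wolsey (1978). Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* 3.
- N. Rajaraman and R. Vaze (2018). Submodular maximization under a matroid constraint: asking more from an old friend, the greedy algorithm. arXiv:1810.12861.
- S. Sahni (1975). Approximate algorithms for the 0/1 knapsack problem. *J. ACM* 22.
- M. Sviridenko (2004). A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.* 32.
- M. Sviridenko, J. Vondrák and J. Ward (2017). Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.* 42.
- A. Torrico, M. Singh and S. Pokutta (2020). On the unreasonable effectiveness of the greedy algorithm: greedy adapts to sharpness. arXiv:2002.04063.
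- J. Vondrák (2013). Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42.
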